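\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Order and Relevance: Which variables make relevance transitive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{definition}{\par\medskip\noindent{\bf Definition }}{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{$\Box$\par\medskip}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two variables are mutually relevant if they are dependent given
some set of other variables. This relation is known to be transitive for
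strictly positive binary distributions and for Gaussian distributions. We
determine exactly which other kinds of variables can join them. Call a
variable {\em ordinal} if its values can be ordered so that a change in any
one other variable moves its conditional distribution up or down in the
likelihood-ratio order. The direction may depend on the context. We prove
that relevance is transitive in every positive distribution of ordinal
variables, whether discrete, continuous, or mixed. Conversely, for every
kind of variable that is not ordinal, transitivity fails in a model with at
most three such variables and two binary ones. The same condition decides
when the two types of similarity networks coincide.
\end{abstract}

\section{Introduction}

A Bayesian network suggests that information can travel between any two
nodes of a connected component. Geiger and Heckerman [1990, 1993a] studied
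when this suggestion is correct. They call two variables {\em mutually
relevant} if some set of observations makes them dependent. They prove that
relevance agrees with connectedness in minimal Bayesian networks exactly
when relevance is a transitive relation. They then establish transitivity
for strictly positive binary distributions and for regular Gaussian
distributions, by verifying one axiom through two unrelated calculations.

These two examples are puzzling. Transitivity holds for variables with two
values and for certain variables with a continuum of values, yet a single
ternary variable can destroy it [Geiger and Heckerman, 1993b]. What does a
Gaussian variable have in common with a binary one? May the two appear in
the same model? Exactly which other kinds of variables may be added?

We show that the answer is an ordering of the values. A variable $v$ is
{\em ordinal} if its values can be ordered so that the following holds:
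when all other variables are observed, and one observation is changed, the
ratio of the new conditional density of $v$ to the old one is monotone.
Whether the ratio increases, decreases, or is constant may depend on all
the observations. There are two main results.

\begin{enumerate}
\item Every distribution of ordinal variables that has a positive
continuous density is transitive (Theorem~\ref{main}).
\item Suppose a kind of variable is specified by listing, up to powers, the
likelihood ratios it may undergo. If no single order makes them all
monotone, then some positive distribution of at most three variables of
this kind and two binary variables is not transitive
(Theorem~\ref{converse}).
\end{enumerate}

In particular, variables whose conditional distributions lie in an
exponential family can be combined freely with binary variables if and only
if the family has one parameter. On the practical side, the two definitions
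of similarity networks agree whenever the findings are ordinal, with no
assumption on the hypothesis variable.

Apart from the two families above, the closest earlier result that we know
is due to Fallat et al.\ [2017]. They show that positive distributions that
are multivariate totally positive of order two (MTP$_2$) are faithful to
their Markov networks, which implies that they are transitive. There, every
association has the same sign in every context. Theorem~\ref{main} contains
the transitivity of all three families. Becker et al.\ [2000] prove
faithfulness for positive binary and Gaussian distributions on trees. Jiang
et al.\ [2015] study how the sign of an association passes through one
intermediate variable, and treat exponential families as well.

The arguments of Geiger and Heckerman and of Fallat et al.\ use the fact
that their families are closed under marginalization. Ordinal distributions
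are not, so we proceed differently. We observe as many variables as
possible without disconnecting the two of interest, and prove that what
remains is a chain of layers. We then prove that no cancellation can occur
along such a chain. The last step is the composition formula of total
positivity [Karlin, 1968]. The converse uses a lemma of Dall'Aglio [1972].

Section 2 reviews relevance and Markov networks. Section 3 describes the
chain of layers. Section 4 proves that ordinal variables make relevance
transitive, and Section 5 proves that no other kind does. Section 6 treats
similarity networks. The longer technical arguments are in two appendices.

\section{Relevance and Markov Networks}

Let $U$ be a finite set of variables. The set of values $d(u)$ of a
variable is either a finite or countable set, with the discrete topology
and counting measure, or a nondegenerate real interval, with Lebesgue
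measure. For $X\subseteq U$, we write $d(X)$ for the product of the sets
$d(u)$, $u\in X$. Every nonempty open subset of $d(X)$ has positive
measure. Bold letters denote values of variables or of sets of variables.

\begin{definition}
A distribution $P$ over $U$ is {\em positive} if it has a continuous
density $p$ that is greater than zero throughout $d(U)$. Its
{\em log-density} is $F=\log p$.
\end{definition}

The statement $I(X,Y\mid Z)$ means that $X$ and $Y$ are conditionally
independent given $Z$. If it holds, then the marginal density $m$ of
$X\cup Y\cup Z$ satisfies
\begin{equation}
m(\bx',\by',\bz)\,m(\bx'',\by'',\bz)=m(\bx',\by'',\bz)\,m(\bx'',\by',\bz)
\label{cross}
\end{equation}
for almost every $(\bx',\bx'',\by',\by'',\bz)$.

\begin{definition}
[Geiger and Heckerman, 1993a] Two variables $x,y$ are {\em mutually
relevant} if $I(x,y\mid Z)$ fails for some $Z\subseteq U\setminus\{x,y\}$.
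They are {\em coupled} if $U$ has no partition into two independent sets
that separates them. They are {\em related} if they are connected in some
minimal Bayesian network. A distribution is {\em transitive} if, for all
distinct $x,e,y$, the relevance of $x$ to $e$ and of $e$ to $y$ implies the
relevance of $x$ to $y$.
\end{definition}

The following theorem is proved from the graphoid axioms alone, so it
applies to discrete and continuous variables alike.

\begin{theorem}[Geiger and Heckerman, 1993a]
\label{gh}
Two variables are related if and only if they are coupled. Mutually
relevant variables are coupled. All coupled pairs are mutually relevant if
and only if the distribution is transitive.
\end{theorem}

For positive distributions, coupling can be read from an undirected graph.

\begin{definition}
Let $F$ be a real function on $d(U)$. A {\em mixed difference} of $F$ in
two variables $u,v$ is a number
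\[
F(\bu',\bv',\br)-F(\bu'',\bv',\br)-F(\bu',\bv'',\br)+F(\bu'',\bv'',\br),
\]
where $\br$ is a value of the remaining variables. The graph $G(F)$ on $U$
has the edge $uv$ if some such number is nonzero. That mixed difference is
then a {\em witness} for the edge.
\end{definition}

When $F$ is a log-density, $G(F)$ is the Markov network of the distribution
[Pearl, 1988]. The next two lemmas are standard. We prove them in the form
in which they are used.

\begin{lemma}
\label{basic}
Let $F$ be a continuous function on $d(U)$.
\begin{enumerate}
\item[(a)] If a mixed difference in $u,v$ changes when the value of a third
variable $e$ is changed, then $e$ is adjacent to both $u$ and $v$.
\item[(b)] Let $L_0,\ldots,L_{k+1}$ partition $U$, and suppose each edge of
$G(F)$ lies within one set or joins two consecutive sets. Then there are
continuous functions $F_i$ such that
\begin{equation}
F(\bw)=\sum_{i=0}^{k}F_i(\bw_i,\bw_{i+1}),
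\label{chain}
\end{equation}
where $\bw_i$ is the part of $\bw$ that lies in $d(L_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The change is an alternating sum of eight values of $F$. This sum can
be regrouped as the difference of two mixed differences in $e,u$, and also
as the difference of two mixed differences in $e,v$.

(b) Fix $\bo\in d(U)$, and for $0\le j\le k+1$ let
\[
H_j(\bw)=F(\bw_0,\ldots,\bw_j,\bo_{j+1},\ldots,\bo_{k+1})
-F(\bw_0,\ldots,\bw_{j-1},\bo_j,\ldots,\bo_{k+1}).
\]
Then $F=F(\bo)+\sum_j H_j$. Changing a variable $u$ that lies in an earlier
set than $L_j$ changes $H_j$ by a sum of mixed differences in $u$ and
members of $L_j$. Hence $H_j$ does not depend on $u$ unless $u$ has a
neighbor in $L_j$. Take $F_0=F(\bo)+H_0+H_1$, and $F_i=H_{i+1}$ for
$i\ge1$.
\end{proof}

\begin{lemma}
\label{connected}
Let $F$ be the log-density of a positive distribution. Variables that are
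adjacent in $G(F)$ are mutually relevant. Two variables are coupled if and
only if they are connected in $G(F)$.
\end{lemma}

\begin{proof}
If $I(X,Y\mid Z)$ holds and $X\cup Y\cup Z=U$, then Equation~\ref{cross}
holds everywhere, by continuity. So no edge joins $X$ to $Y$. This proves
the first claim, and shows that uncoupled variables are disconnected.
Conversely, let $L_0$ be a component of $G(F)$, and let $L_1$ be its
complement. In the preceding proof, $H_0$ then depends only on $\bw_0$, and
$H_1$ only on $\bw_1$. Thus $L_0$ and $L_1$ are independent.
\end{proof}

\section{Critical Contexts}

Suppose $x$ and $y$ are connected in $G(F)$. To make them dependent, it is
natural to choose a shortest path between them and to observe everything
else. This plan can fail, because observing a variable may delete edges
between other variables. Boutilier et al.\ [1996] call this phenomenon
context-specific independence. For example, let $x,e,f,y$ take the values
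$0$ and $1$, and let
\begin{equation}
F=xef+y(1-e)(1-f).
\label{twin}
\end{equation}
Then $x$ and $y$ are connected, but fixing either $e$ or $f$ at either
value disconnects them. We show in this section that every obstruction has
a similar shape. No ordering of the values is assumed yet.

\begin{definition}
Fix two variables $x,y$. A {\em context} is a value $\bz$ of a set
$Z\subseteq U\setminus\{x,y\}$. Let $F_\bz$ be the function on
$d(U\setminus Z)$ obtained from $F$ by setting $Z=\bz$. The context is
{\em connecting} if $x$ and $y$ are connected in $G(F_\bz)$. The function
$F$ is {\em critical} if the empty context is its only connecting context.
A context $\bz$ is {\em critical} if $F_\bz$ is critical.
\end{definition}

Note that $G(F_\bz)$ is always a subgraph of $G(F)$.

\begin{lemma}
\label{layers}
Let $F$ be critical, and let $k+1$ be the distance from $x$ to $y$ in
$G(F)$. Let the {\em layer} $L_i$ be the set of variables at distance $i$
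from $x$.
\begin{enumerate}
\item[(a)] The layers $L_0,\ldots,L_{k+1}$ partition $U$, with $L_0=\{x\}$
and $L_{k+1}=\{y\}$.
\item[(b)] Every two variables in consecutive layers are adjacent.
\item[(c)] Let $v,e$ be distinct members of $L_i$, and let $u\in L_{i-1}$
and $w\in L_{i+1}$. For no value $\be$ of $e$ does $G(F_\be)$ contain both
$uv$ and $vw$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=v_0,v_1,\ldots,v_{k+1}=y$ be any shortest path, and let $e$ be a
variable not on it. Say that $e$ {\em controls} an edge of the path if that
edge is missing from $G(F_\be)$ for some value $\be$.

Since $F$ is critical, every value of $e$ deletes some edge of the path.
No edge is deleted by every value, because each edge has a witness. Hence
$e$ controls at least two edges. A witness for a controlled edge becomes
zero when the value of $e$ is changed suitably. So, by
Lemma~\ref{basic}(a), $e$ is adjacent to both ends of each edge that it
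controls.

Since the path is shortest, the indices of any two neighbors of $e$ on it
differ by at most two. Therefore $e$ controls exactly two edges, and they
are $v_{i-1}v_i$ and $v_iv_{i+1}$ for some $1\le i\le k$. Replacing $v_i$
with $e$ gives another shortest path, so $e\in L_i$. This proves (a).

By making such replacements in one layer after another, we see that every
choice of one variable from each layer is a shortest path. This proves (b).
For (c), take a shortest path through $u,v,w$. The edges that $e$ controls
are $uv$ and $vw$, and every value of $e$ deletes at least one of them.
\end{proof}

In Equation~\ref{twin}, the layers are $\{x\}$, $\{e,f\}$, and $\{y\}$.

\section{Ordinal Variables}

We now define the property that binary and Gaussian variables share.

\begin{definition}
Let $F$ be a function on $d(U)$. A {\em contrast} of a variable $v$ is a
function on $d(v)$ of the form
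\[
\bv\mapsto F(\bv,\bu'',\br)-F(\bv,\bu',\br),
\]
where $\bu',\bu''$ are values of a single variable $u\ne v$, and $\br$ is a
value of the remaining variables. The variable $v$ is {\em ordinal} if
$d(v)$ has a linear order in which each contrast of $v$ is monotone, that
is, either nondecreasing or nonincreasing.
\end{definition}

When $F$ is a log-density, a contrast is, up to an additive constant, the
logarithm of the likelihood ratio $p(\bv\mid\bu'',\br)/p(\bv\mid\bu',\br)$.
An ordinal variable remains ordinal when other variables are fixed, and
when sets of values are restricted. Here are some examples.

\begin{itemize}
\item A binary variable is always ordinal.
\item Suppose that, with the other variables fixed, $p$ is always
proportional to $g(\bv)\exp(\theta\,T(\bv))$, where only the real number
$\theta$ depends on the other variables. Then $v$ is ordinal: order its
values by $T$. This covers nonsingular Gaussian distributions and the
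one-parameter auto-models of Besag [1974]. It also covers the Gaussian
variables in the mixed models of Lauritzen and Wermuth [1989], when the
covariance matrix does not depend on the discrete variables.
\item In a positive MTP$_2$ distribution [Karlin and Rinott, 1980], every
mixed difference with $\bu'<\bu''$ and $\bv'<\bv''$ is nonnegative. So all
variables are ordinal.
\item All variables are ordinal when
$F=\sum_u f_u(u)+\sum_{u,v}J_{uv}|u-v|$, whatever the signs of the numbers
$J_{uv}$.
\end{itemize}

Let $F$ be continuous and critical. No edge skips a layer, so $F$ has the
form of Equation~\ref{chain}. For $\bs,\bt\in d(U)$ and $0\le i\le k$, let
\begin{equation}
D_i=F_i(\bs_i,\bs_{i+1})-F_i(\bt_i,\bs_{i+1})
-F_i(\bs_i,\bt_{i+1})+F_i(\bt_i,\bt_{i+1}).
\label{D}
\end{equation}
The central step of our argument is the following lemma, which is proved in
Appendix A.

\begin{lemma}
\label{sign}
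Let $F$ be continuous and critical, and let all variables be ordinal. Then
there is a sign $\varepsilon\in\{1,-1\}$ such that
$\varepsilon D_0D_1\cdots D_k\ge0$ whenever $\bs_0<\bt_0$ and
$\bs_{k+1}<\bt_{k+1}$. The inequality is strict for some such $\bs,\bt$.
\end{lemma}

\begin{lemma}
\label{minor}
Under the same assumptions, let $x$ and $y$ have finitely many values. Let
$m(\bx,\by)$ be the integral of $\exp F$ over all other variables, and
suppose $m$ is finite. Then
\begin{equation}
\varepsilon\,\bigl[m(\bx',\by')\,m(\bx'',\by'')
-m(\bx',\by'')\,m(\bx'',\by')\bigr]\ge0
\label{det}
\end{equation}
whenever $\bx'<\bx''$ and $\by'<\by''$. The inequality is strict for some
such values.
\end{lemma}

\begin{proof}
We derive the composition formula [Karlin, 1968] for the chain of layers.
Set $(\bs_0,\bt_0)=(\bx',\bx'')$ and $(\bs_{k+1},\bt_{k+1})=(\by',\by'')$.
Let $K_i=\exp F_i$, and let
\[
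\Delta_i=K_i(\bs_i,\bs_{i+1})K_i(\bt_i,\bt_{i+1})
-K_i(\bs_i,\bt_{i+1})K_i(\bt_i,\bs_{i+1}).
\]
The number $\Delta_i$ has the same sign as $D_i$.

Expand $\Delta_0\cdots\Delta_k$ into $2^{k+1}$ terms. Each term is
$\pm\exp F(\bw')\exp F(\bw'')$, where $\bw'$ begins at $\bx'$, and where in
each layer one of $\bw',\bw''$ takes the value $\bs_i$ and the other takes
$\bt_i$. In the $2^k$ terms with a plus sign, $\bw'$ ends at $\by'$. In the
others it ends at $\by''$. Integrating over $\bs_i$ and $\bt_i$ for
$1\le i\le k$, we find that the left side of Equation~\ref{det} equals
$2^{-k}\int\varepsilon\Delta_0\cdots\Delta_k$.

By Lemma~\ref{sign}, the integrand is nonnegative, and for some choice of
$\bx',\bx'',\by',\by''$ it is positive at some point. Since it is
continuous, its integral is positive for that choice.
\end{proof}

\begin{theorem}
\label{main}
Let $P$ be a positive distribution in which every variable, except possibly
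$x$ and $y$, is ordinal. Then $x$ and $y$ are mutually relevant if and only
if they are coupled. In particular, every positive distribution of ordinal
variables is transitive.
\end{theorem}

\begin{proof}
By Theorem~\ref{gh} and Lemma~\ref{connected}, it suffices to show that $x$
and $y$ are mutually relevant when they are connected in $G(F)$. Let $Z$ be
maximal, under inclusion, among the sets that have a connecting value. We
show that $I(x,y\mid Z)$ fails.

For $\omega=(\bx',\bx'',\by',\by'',\bz)$, let $F_\omega$ be the function
$F_\bz$ with $x$ restricted to $\{\bx',\bx''\}$ and $y$ restricted to
$\{\by',\by''\}$. Let $\Omega$ be the set of all $\omega$ such that $x$ and
$y$ are connected in $G(F_\omega)$. This set is open, because a path is
certified by finitely many witnesses, and each is continuous in $\omega$.

The set $\Omega$ is not empty. Take a connecting value $\bz$, a shortest
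path from $x$ to $y$ in $G(F_\bz)$, and a witness for each of its edges.
Take $\bx',\bx''$ from the witness for the first edge, and $\by',\by''$
from the witness for the last. Each edge other than the first has an end
that is not adjacent to $x$. By Lemma~\ref{basic}(a), its witness is
unchanged when $x$ is set to $\bx'$. Likewise, the witness for each edge
other than the last is unchanged when $y$ is set to $\by'$. Thus the path
survives in $G(F_\omega)$.

For every $\omega\in\Omega$, the function $F_\omega$ is critical, because
$Z$ is maximal. All its variables are ordinal, because $x$ and $y$ now have
two values each. For almost every $\omega$, the four marginal densities in
Equation~\ref{cross} are finite. Hence, by Lemma~\ref{minor},
Equation~\ref{cross} fails for almost every $\omega\in\Omega$. Since
$\Omega$ has positive measure, $I(x,y\mid Z)$ fails.
\end{proof}

For finite sets of values, the argument also tells us which observations
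reveal the dependence.

\begin{theorem}
\label{witness}
Let $P$ be a positive distribution of ordinal variables with finitely many
values, and let $\bz$ be a critical context for $x$ and $y$. Then the table
$P(x,y\mid\bz)$ has a nonzero $2\times2$ minor, and all its nonzero
$2\times2$ minors have the same sign. If $P$ is multiplied by positive
functions of single variables and renormalized, then $\bz$ remains critical
and this sign is unchanged.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{minor} to $F_\bz$. Adding functions of single variables to
$F$ changes each contrast by a constant, and changes no mixed difference
and no $D_i$.
\end{proof}

For coupled $x$ and $y$, a critical context can be found without computing
any marginal probability. Visit each other variable once, and fix it at a
value that keeps $x$ and $y$ connected, if there is one. A variable that is
passed over need not be revisited, because later steps only shrink the
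graph.

We close this section with three examples that mark the limits of
Theorem~\ref{main}. Brackets denote indicator functions, and normalizing
constants are omitted.

First, ordinality is not preserved by marginalization. Let
$x,b,c\in\{0,1\}$, $y\in\{-1,1\}$, and $e\in\{-1,0,1\}$, and let
\[
F=x(b+c)+b\,[e=1]+c\,[e=-1]+ye.
\]
All variables are ordinal. After $b$ and $c$ are summed out, $e$ has a
nonconstant even contrast as well as a linear one, and no order makes both
monotone. Furthermore, $I(x,y\mid e)$ holds, and the symmetry
$(b,c,e,y)\mapsto(c,b,-e,-y)$ gives $I(x,y\mid\emptyset)$. Yet $e$ is
independent of neither $x$ nor $y$. So the weak transitivity axiom [Pearl,
1988] fails, although the distribution is transitive.

Second, the theorem does not extend to limits of positive distributions.
Let $x,y,e$ be as before, let $f\in\{-1,0,1\}$, and let
\[
F=-\lambda(e-f)^2+x\,[e=1]+x\,[f=-1]+ye.
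\]
All variables are ordinal for every $\lambda$. As $\lambda\to\infty$, the
distribution tends to one in which $e=f$ and the weights are
$\exp(xe^2+ye)$. In the limit, $x$ and $y$ are independent by symmetry, and
they are independent given $e$, $f$, or both. Each is dependent on $e$, so
transitivity fails.

Third, the likelihood-ratio order cannot be weakened to stochastic
dominance, the comparison used in the qualitative networks of Wellman
[1990]. Let $x,y\in\{-1,1\}$ and $e_1,e_2,e_3\in\{1,2,3,4\}$. Let
$a=(1,-1,0,0)$ and $b=(0,0,1,-1)$, and let
\[
p=2+x\,a(e_1)a(e_2)a(e_3)+y\,b(e_1)b(e_2)b(e_3).
\]
Changing one other variable alters the conditional distribution of $e_j$ by
a multiple of $a$ or by a multiple of $b$. This moves mass between two
adjacent values, so one of the two distributions dominates the other. If
some $e_j$ is summed out, the remaining variables are uniform. If all three
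are observed, at most one of $x,y$ appears in $p$. Hence $x$ and $y$ are
not mutually relevant, although each is relevant to $e_1$.

\section{Kinds of Variables}

An individual distribution can be transitive without being ordinal. For
example, every two of its variables may be adjacent. The proper converse to
Theorem~\ref{main} concerns assumptions that are made about each variable
separately, and that guarantee transitivity however the variables are put
together.

\begin{definition}
A {\em kind} is a set of values $S$ together with a nonempty set
$\mathcal{A}$ of continuous real functions on $S$. Let $\mathcal{A}^*$
consist of all functions $\alpha a+\beta$, where $a\in\mathcal{A}$ and
$\alpha,\beta$ are real numbers. A variable $v$ in a positive distribution
is {\em of this kind} if $d(v)=S$ and all contrasts of $v$ lie in
$\mathcal{A}^*$. The kind is {\em ordinal} if some linear order on $S$
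makes every member of $\mathcal{A}$ monotone.
\end{definition}

For example, the variables of a Gaussian distribution are of the kind in
which $S$ is the real line and $\mathcal{A}$ contains only the identity.

\begin{definition}
Two functions $a,b$ on $S$ are {\em concordant} if the product
$(a(\bt)-a(\bs))(b(\bt)-b(\bs))$ is nonnegative for all $\bs,\bt\in S$.
They are {\em discordant} if it is always nonpositive.
\end{definition}

We need two lemmas, whose proofs are in Appendix B. The first lists the
ways in which a kind can fail to be ordinal. The second is an intermediate
value argument.

\begin{lemma}
\label{obstruction}
If a kind is not ordinal, then $\mathcal{A}^*$ contains either
\begin{enumerate}
\item[(i)] two functions that are neither concordant nor discordant, or
\item[(ii)] three nonnegative functions, none identically zero, such that at
each point at most one of them is positive.
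\end{enumerate}
\end{lemma}

\begin{lemma}
\label{ivt}
Let $W\ge1$ be a continuous function on $S$. Let $\Phi(q)$ be a polynomial
in finitely many expectations $E_q\,\phi(e_1,\ldots,e_r)$, where the $e_j$
are independent with law $q$, and each $\phi$ is continuous and satisfies
$|\phi|\le W(e_1)\cdots W(e_r)$. If $\Phi$ takes both signs on laws with
finite support, then $\Phi(q)=0$ for some positive continuous density $q$
with $E_qW<\infty$.
\end{lemma}

\begin{theorem}
\label{converse}
For every collection $\mathcal{K}$ of kinds, the following are equivalent.
\begin{enumerate}
\item[(1)] Every kind in $\mathcal{K}$ is ordinal.
\item[(2)] Every positive distribution in which each variable is binary or
of a kind in $\mathcal{K}$ is transitive.
\item[(3)] Every such distribution with at most five variables is
transitive.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{main} shows that (1) implies (2), and (2) contains (3).
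Suppose some kind in $\mathcal{K}$ is not ordinal. We construct a
counterexample to (3) in each case of Lemma~\ref{obstruction}. In both
cases, $x$ and $y$ take the values $0$ and $1$.

{\em Case (i).} This construction generalizes the ternary example of Geiger
and Heckerman [1993b]. Let $a,b$ be the two functions, and let $\Phi(q)$ be
the covariance of $\exp a$ and $\exp b$ under $q$. When $q$ is uniform on
$\{\bs,\bt\}$, the sign of $\Phi(q)$ is that of
$(a(\bt)-a(\bs))(b(\bt)-b(\bs))$. So $\Phi$ takes both signs.
Lemma~\ref{ivt}, with $W=\exp(|a|+|b|)$, gives a density $q$ with
$\Phi(q)=0$. Let
\[
p(x,e,y)\propto q(e)\exp\bigl(x\,a(e)+y\,b(e)\bigr).
\]
The variable $e$ is of the given kind. The form of $p$ gives
$I(x,y\mid e)$, and the equation $\Phi(q)=0$ gives $I(x,y\mid\emptyset)$.
Since $a$ and $b$ are not constant, $e$ is adjacent to both $x$ and $y$. By
Lemma~\ref{connected}, transitivity fails.

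{\em Case (ii).} Let $a,b,c$ be the three functions. Take three variables
$e_1,e_2,e_3$ with values in $S$, and let
\[
A=a(e_1)a(e_2)a(e_3)-b(e_1)b(e_2)b(e_3),\qquad B=c(e_1)c(e_2)c(e_3).
\]
Let $\Phi(q)=E_q\exp A-1$. This is positive for a point mass at which
$a>0$, and negative for a point mass at which $b>0$. Apply Lemma~\ref{ivt}
with $W=\exp(a^3+b^3+c^3)$, and let
\[
p\propto q(e_1)q(e_2)q(e_3)\exp(xA+yB).
\]
The inequality of arithmetic and geometric means gives
$\exp(xA+yB)\le W(e_1)W(e_2)W(e_3)$. So the lemma applies, and $p$ can be
normalized.

Each $e_j$ is of the given kind. Indeed, as a function of $e_1$, the
log-density is $\log q+\lambda a+\mu b+\nu c$ plus a constant, where
\[
\lambda=x\,a(e_2)a(e_3),\qquad \mu=-x\,b(e_2)b(e_3),\qquad
\nu=y\,c(e_2)c(e_3).
\]
A change in one variable leaves $e_2$ or $e_3$ fixed, and at most one of
$a,b,c$ is nonzero at that fixed value. So at most one of $\lambda,\mu,\nu$
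changes. The same holds for $e_2$ and $e_3$ by symmetry.

If some $e_j$ is observed, then either $A$ or $B$ vanishes for all values
of the other two, so one of $x,y$ is independent of all remaining
variables. Hence $I(x,y\mid Z)$ holds for every nonempty $Z$. Next,
$AB=0$ implies
\[
\exp(xA+yB)=\exp(xA)+\exp(yB)-1.
\]
Since $E_q\exp(xA)=1$ for both values of $x$, the marginal probability of
$(x,y)$ does not depend on $x$. Hence $I(x,y\mid\emptyset)$ holds as well.
Finally, $A$ and $B$ both depend on $e_1$, so $e_1$ is adjacent to both $x$
and $y$. Again, transitivity fails.
\end{proof}

These counterexamples use the freedom to choose $q$. For an exponential
family, a counterexample exists within the family itself.

\begin{theorem}
\label{expfam}
Consider the densities $g(\bv)\exp(\theta\cdot T(\bv)-\psi(\theta))$ on
$S$, where $\theta$ ranges over a nonempty open subset of $\mathbb{R}^r$,
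$r\ge1$. Suppose $g>0$ and $T$ are continuous, and $1,T_1,\ldots,T_r$ are
linearly independent. Consider the positive distributions in which $p$, as
a function of any one nonbinary variable, is always proportional to a
member of this family. All these distributions are transitive if and only
if $r=1$.
\end{theorem}

\begin{proof}
If $r=1$, all variables are ordinal. Let $r\ge2$. The function $\psi$ is
continuous and strictly convex in a ball around a parameter $\theta_0$. Fix
a short vector $\alpha\ne0$, and consider
\[
\psi(\theta_0+\alpha+\beta)-\psi(\theta_0+\alpha)-\psi(\theta_0+\beta)
+\psi(\theta_0)
\]
on the sphere $|\beta|=|\alpha|$. This expression is positive at
$\beta=\alpha$ and negative at $\beta=-\alpha$. The sphere is connected, so
the expression vanishes at some $\beta$. For $x,y\in\{0,1\}$, let
$p\propto g(e)\exp((\theta_0+x\alpha+y\beta)\cdot T(e))$. As in Case (i),
$I(x,y\mid\emptyset)$ and $I(x,y\mid e)$ hold, and $e$ is adjacent to both
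$x$ and $y$.
\end{proof}

Thus binary variables may be allowed to shift the means of Gaussian
variables, but not their variances as well. An explicit counterexample is
$p\propto\exp(ye-(1+x)e^2/2)$, with $x\in\{0,1\}$ and $y\in\{-1,1\}$.

\section{Similarity Networks}

A similarity network describes a hypothesis variable $h$, with finitely
many values, together with other variables that we call findings. It has
one local network for each of several sets $H_i$ of hypotheses. In a
network of {\em type 1}, the local network for $H_i$ contains the findings
that are related to $h$ given $h\in H_i$. In a network of {\em type 2}, it
contains the findings that are relevant to $h$ given $h\in H_i$. Geiger and
Heckerman [1993a] point out that the first definition supports their
completeness theorem, whereas the second corresponds to a question that an
expert can answer. It is therefore useful to know when the two agree.

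A list of diseases usually has no natural order. This causes no difficulty,
because Theorem~\ref{main} assumes nothing about its two distinguished
variables.

\begin{theorem}
\label{similarity}
Let $P$ be positive. If all findings are ordinal in
$P(\,\cdot\mid h\in H_i)$, then the local networks of types 1 and 2 for
$H_i$ contain the same findings. Conversely, for every kind that is not
ordinal, the two types differ for some positive distribution whose findings
are binary or of that kind.
\end{theorem}

\begin{proof}
The distribution $P(\,\cdot\mid h\in H_i)$ is positive when $d(h)$ is taken
to be $H_i$. By Theorems~\ref{gh} and~\ref{main}, a finding is related to
$h$ in this distribution if and only if it is relevant to $h$. For the
converse, take a counterexample from the proof of Theorem~\ref{converse},
with $h=x$ and $H_1=\{0,1\}$. The finding $y$ is connected to $h$ in
$G(F)$, hence related to $h$, but it is not relevant to $h$.
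\end{proof}

The order on the values of a finding may vary from one local network to
another.

\section{Summary}

Binary and Gaussian variables make relevance transitive for one reason:
every influence on such a variable moves it up or down a single scale.
Among positive distributions, this property suffices for any combination of
discrete and continuous variables, and no kind of variable that lacks it
can be safely combined with binary ones. It also decides when the two types
of similarity networks are guaranteed to agree.

The proof rests on the structure of critical contexts, which holds for all
positive distributions. Our results do not address distributions with
zeros, including the conjecture of Geiger and Heckerman about them. The
second of the three closing examples in Section 4 shows that ordinality
alone does not carry transitivity to that case.

\section*{Appendix A: Signs Along a Chain of Layers}

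Here we prove Lemma~\ref{sign}.

We may assume that every $d(u)$ is finite. To see this, restrict the
variables to finite sets of values that include a witness for each edge of
$G(F)$. The restricted function has the same graph and the same layers. It
is still critical, and its variables are still ordinal. The finite case
then shows that $D_0\cdots D_k$ is nonzero somewhere. If this product took
both signs, it would do so in a sufficiently large finite restriction.

Each variable lies on an edge, so it has at least two values.

\begin{definition}
An {\em in-function} of the layer $L_i$, $i\ge1$, is a function on $d(L_i)$
of the form $\bw\mapsto F_{i-1}(\bt,\bw)-F_{i-1}(\bs,\bw)$, where
$\bs,\bt\in d(L_{i-1})$ differ in at most one variable. An
{\em out-function} of $L_i$, $i\le k$, has the form
$\bw\mapsto F_i(\bw,\bt)-F_i(\bw,\bs)$, where $\bs,\bt\in d(L_{i+1})$ differ
in at most one variable. For $v\in L_i$, a {\em $v$-line} is a subset of
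$d(L_i)$ obtained by varying $v$ and fixing the other variables of the
layer.
\end{definition}

On a $v$-line, an in-function or out-function agrees with a contrast of
$v$, up to an additive constant. Its differences along the line are mixed
differences of $F$ in $v$ and a variable of the neighboring layer, and all
such mixed differences arise in this way. Therefore ordinality,
Lemma~\ref{layers}(b), and Lemma~\ref{layers}(c) yield, respectively, the
following three properties.

\begin{enumerate}
\item[(P1)] In-functions and out-functions are monotone on every line.
\item[(P2)] For each $v\in L_i$, some in-function is nonconstant on some
$v$-line if $i\ge1$, and some out-function is nonconstant on some $v$-line
if $i\le k$.
\item[(P3)] If an in-function is nonconstant on a $v$-line $\ell$, and an
out-function is nonconstant on a $v$-line $\ell'$, then every other
variable of the layer has different values on $\ell$ and $\ell'$.
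\end{enumerate}

A {\em corner} of a layer is a value in which each variable takes its least
or its greatest value. The corners are the vertices of a cube. By (P1), an
in-function or out-function attains its maximum and minimum at corners:
move one variable at a time to a suitable extreme. The same is true on each
{\em facet}, that is, each set obtained by fixing one variable at an
extreme value.

\begin{lemma}
\label{corners}
Every layer $L$ with at least two variables has two opposite corners
$\bs^*,\bt^*$ with the following properties.
\begin{enumerate}
\item[(a)] Every in-function $A$ equals $A(\bt^*)$ on each facet that
contains $\bt^*$. Every out-function $B$ equals $B(\bs^*)$ on each facet
that contains $\bs^*$.
\item[(b)] All values of an in-function or out-function lie between its
values at $\bs^*$ and $\bt^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The layer is neither the first nor the last, so both parts of (P2) apply.
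Call an edge of the cube {\em active} for a function if the function has
different values at its two ends.

We first show that a nonconstant in-function $A$ has an active edge in
every direction. It is not constant on the corners, so it has an active
edge in some direction $v$. Suppose it has none in a direction $e\ne v$. By
(P1), $A$ is then constant on the $e$-line through each end of the active
edge. Hence, for every value of $e$, the function $A$ is nonconstant on a
$v$-line on which $e$ has that value. By (P2), some out-function is
nonconstant on some $v$-line. This contradicts (P3). The same argument
applies to out-functions.

By (P3), an edge in direction $v$ that is active for an in-function is
opposite to every edge in direction $v$ that is active for an out-function.
Edges of both sorts exist, and an edge has only one opposite. So there is
exactly one edge $E_v$ of the first sort in each direction $v$.
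Consequently, the active edges of every nonconstant in-function are
precisely the edges $E_v$, $v\in L$. Those of every nonconstant
out-function are precisely their opposites.

Fix a nonconstant in-function. For $e\ne v$, consider the square with
directions $v$ and $e$ that contains $E_v$. A function cannot change its
value exactly once around a cycle. So the square has a second active edge,
which must be $E_e$. Thus every two of the edges $E_v$ meet. Since the cube
has no triangles, all of them meet at one corner $\bs^*$. Let $\bt^*$ be
the opposite corner.

The cube remains connected when $\bs^*$ is removed, and none of the
remaining edges is active for an in-function. So every in-function $A$
equals $A(\bt^*)$ at all corners other than $\bs^*$. Likewise, every
out-function $B$ equals $B(\bs^*)$ at all corners other than $\bt^*$. Both
claims follow, because extreme values on the layer and on each facet are
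attained at corners, and no facet contains both $\bs^*$ and $\bt^*$.
\end{proof}

The next lemma says that a whole layer behaves like a single ordinal
variable. The {\em increment} of a function $A$ on an ordered pair
$(\bs,\bt)$ is $A(\bt)-A(\bs)$.

\begin{lemma}
\label{pairs}
For each layer, one can designate certain ordered pairs of its values as
{\em admissible}, and one admissible pair as {\em extreme}, so that the
following hold.
\begin{enumerate}
\item[(a)] If some in-function and some out-function have nonzero
increments on $(\bs,\bt)$, then $(\bs,\bt)$ or $(\bt,\bs)$ is admissible.
\item[(b)] For each admissible pair, there is a pair of values that differ
in at most one variable on which every in-function has the same increment
as on the given pair. The same holds for out-functions.
\item[(c)] A nonconstant in-function or out-function has a nonzero
increment on the extreme pair. Its increment on any admissible pair is zero
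or has the same sign as this increment.
\end{enumerate}
\end{lemma}

\begin{proof}
If the layer has one variable, the admissible pairs are those with
$\bs<\bt$. The extreme pair consists of the least and the greatest value.
Claims (a) and (b) are immediate, and (c) follows from (P1).

Otherwise, take $\bs^*,\bt^*$ from Lemma~\ref{corners}, and let
\begin{align*}
R_{\rm in}&=\{\bw : A(\bw)\ne A(\bt^*)\text{ for some in-function }A\},\\
R_{\rm out}&=\{\bw : B(\bw)\ne B(\bs^*)\text{ for some out-function }B\}.
\end{align*}
These sets are disjoint. Indeed, every line meets a facet that contains
$\bt^*$ and a facet that contains $\bs^*$. On a line through a common point
of the two sets, an in-function and an out-function would both be
nonconstant, by Lemma~\ref{corners}(a). This contradicts (P3).

Let the admissible pairs be the members of $R_{\rm in}\times R_{\rm out}$,
and let the extreme pair be $(\bs^*,\bt^*)$. By Lemma~\ref{corners}(b),
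every nonconstant in-function or out-function has a nonzero increment on
this pair. In particular, it is admissible.

Under the assumption of (a), one of $\bs,\bt$ lies in $R_{\rm in}$ and one
lies in $R_{\rm out}$. Since the sets are disjoint, (a) follows.

Now let $(\bs,\bt)$ be admissible, and let $A$ be an in-function. Since
$\bt\notin R_{\rm in}$, the increment of $A$ is $A(\bt^*)-A(\bs)$. This
gives (c), by Lemma~\ref{corners}(b). Let $\tilde\bs$ be obtained from
$\bs$ by resetting one variable to its value in $\bt^*$. By
Lemma~\ref{corners}(a), $A(\tilde\bs)=A(\bt^*)$, so the pair
$(\bs,\tilde\bs)$ satisfies (b). The argument for out-functions is
symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sign}]
Write $\pi_i$ for the pair $(\bs_i,\bt_i)$, and write
$D_i(\pi_i,\pi_{i+1})$ for the number in Equation~\ref{D}. Let $\pi_i^*$ be
the extreme pair of $L_i$.

By changing one variable at a time, we see that $D_i(\,\cdot\,,\pi_{i+1})$
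is the increment of a sum of out-functions of $L_i$, and that
$D_i(\pi_i,\,\cdot\,)$ is the increment of a sum of in-functions of
$L_{i+1}$. Suppose $\pi_i$ is admissible. By the first of these facts and
Lemma~\ref{pairs}(b), we may replace $\pi_i$ with a pair of values that
differ in at most one variable, without changing $D_i(\pi_i,\,\cdot\,)$.
Hence $D_i(\pi_i,\,\cdot\,)$ is the increment of a {\em single}
in-function. Symmetrically, if $\pi_{i+1}$ is admissible, then
$D_i(\,\cdot\,,\pi_{i+1})$ is the increment of a single out-function.

We claim that $D_i(\pi_i^*,\pi_{i+1}^*)\ne0$. By (P2), the layer $L_{i+1}$
has a nonconstant in-function. By Lemma~\ref{pairs}(c), its increment on
$\pi_{i+1}^*$ is nonzero. So $D_i(\,\cdot\,,\pi_{i+1}^*)$ is not
identically zero, and is therefore the increment of a nonconstant
out-function. A second use of Lemma~\ref{pairs}(c) proves the claim. Let
$\varepsilon_i$ be the sign of $D_i(\pi_i^*,\pi_{i+1}^*)$, and let
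$\varepsilon=\varepsilon_0\cdots\varepsilon_k$. The extreme pairs give the
required strict inequality.

Next, let $\pi_i$ and $\pi_{i+1}$ be admissible, with
$D_i(\pi_i,\pi_{i+1})\ne0$. Applying Lemma~\ref{pairs}(c) first in
$L_{i+1}$ and then in $L_i$, we find that
\[
D_i(\pi_i,\pi_{i+1}),\qquad D_i(\pi_i,\pi_{i+1}^*),\qquad
D_i(\pi_i^*,\pi_{i+1}^*)
\]
all have the sign $\varepsilon_i$.

Finally, let $\bs,\bt$ satisfy $\bs_0<\bt_0$ and $\bs_{k+1}<\bt_{k+1}$, and
suppose $D_0\cdots D_k\ne0$. The pairs $\pi_0$ and $\pi_{k+1}$ are
admissible. For $1\le i\le k$, both $D_{i-1}$ and $D_i$ are nonzero, so
some in-function and some out-function have nonzero increments on $\pi_i$.
By Lemma~\ref{pairs}(a), either $\pi_i$ or its reverse is admissible.
Reversing $\pi_i$ negates both $D_{i-1}$ and $D_i$, and leaves the product
unchanged. We may therefore assume that every $\pi_i$ is admissible. Then
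each $D_i$ has the sign $\varepsilon_i$, and the product has the sign
$\varepsilon$.
\end{proof}

\section*{Appendix B: Kinds That Are Not Ordinal}

The second half of the following proof is a pointwise version of a lemma of
Dall'Aglio [1972] on pairwise countermonotone random variables. See Lauzier
et al.\ [2023, Lemma 2] for a modern statement.

\medskip

\begin{proof}[Proof of Lemma~\ref{obstruction}]
Suppose (i) fails. Fix a nonconstant $a_0\in\mathcal{A}$, and change the
signs of members of $\mathcal{A}$ so that all are concordant with $a_0$. If
every two members were now concordant, the relation ``$a(\bs)\le a(\bt)$
for all $a\in\mathcal{A}$'' would be a total preorder on $S$. Breaking its
ties would give an order in which all members are monotone. So some two
members $b,c$ are not concordant. They are nonconstant and, since (i)
fails, discordant. With $a=-a_0$, the functions $a,b,c$ are nonconstant and
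pairwise discordant. Three nonzero numbers cannot have pairwise opposite
signs, so at most two of these functions differ at any two points.

There are points $\bs,\bt$ at which both $a$ and $b$ differ. To find them,
take two points at which $a$ differs. If $b$ agrees there, take a third
point at which $b$ has another value, and pair it with one of the first two
at which $a$ has a different value than at the third.

Now $c(\bs)=c(\bt)$. Choose $\br$ with $c(\br)\ne c(\bs)$. By negating all
three functions if necessary, assume $c(\br)>c(\bs)$. By exchanging $\bs$
and $\bt$ if necessary, assume $a(\bs)>a(\bt)$, so that $b(\bt)>b(\bs)$.
Discordance with $c$ gives $a(\br)\le a(\bt)<a(\bs)$. Thus both $a$ and $c$
differ at $\br$ and $\bs$, and so $b(\br)=b(\bs)$. Symmetrically,
$a(\br)=a(\bt)$. After subtracting constants, the signs of $(a,b,c)$ are
\[
(+,0,0)\text{ at }\bs,\qquad (0,+,0)\text{ at }\bt,\qquad
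(0,0,+)\text{ at }\br.
\]

Let $\bw$ be any point. If $a(\bw)<0$, then comparison with $\bt$ gives
$b(\bw)>0$, and comparison with $\br$ gives $c(\bw)>0$. All three functions
would then differ at $\bw$ and $\bs$, which is impossible. So $a\ge0$, and
by symmetry $b,c\ge0$. If $a(\bw)>0$, then comparison with $\br$ gives
$b(\bw)\le0$, and comparison with $\bt$ gives $c(\bw)\le0$. The same
argument applies when $b$ or $c$ is positive. Hence (ii) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ivt}]
Let $Q$ be the set of positive continuous densities $q$ on $S$ with
$E_qW<\infty$. This set is convex. It contains a density $q_0$ proportional
to $g/W$, where $g$ is any positive continuous density.

Let $\nu$ be a law with finite support. Choose continuous densities $g_j$,
supported in one compact subset of $S$, that converge weakly to $\nu$. (If
$S$ is discrete, take $g_j=\nu$.) Then $q_j=(1-1/j)g_j+q_0/j$ lies in $Q$.
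Expand the integral $E_{q_j}\phi$ according to this sum. Since the numbers
$\int Wg_j$ are bounded, each term that involves $q_0$ is $O(1/j)$. The
remaining term converges to $E_\nu\phi$. Hence $\Phi(q_j)\to\Phi(\nu)$.

It follows that $\Phi$ is positive at one member of $Q$ and negative at
another. On the segment that joins them, $\Phi$ is a polynomial in the
mixing weight, so it has a zero.
\end{proof}

\section*{References}

\begin{description}
\item Becker, A., Geiger, D., and Meek, C. (2000). Perfect tree-like
Markovian distributions. {\em Sixteenth Conference on Uncertainty in
Artificial Intelligence}. arXiv:1301.3834.

\item Besag, J. (1974). Spatial interaction and the statistical analysis of
lattice systems. {\em Journal of the Royal Statistical Society B}, 36,
192--236.

\item Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996).
Context-specific independence in Bayesian networks. {\em Twelfth Conference
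on Uncertainty in Artificial Intelligence}. arXiv:1302.3562.

\item Dall'Aglio, G. (1972). Fr\'echet classes and compatibility of
distribution functions. {\em Symposia Mathematica}, 9, 131--150.

\item Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., and
Zwiernik, P. (2017). Total positivity in Markov structures. {\em Annals of
Statistics}, 45, 1152--1184. arXiv:1510.01290.

\item Geiger, D., and Heckerman, D. (1990). Separable and transitive
graphoids. {\em Sixth Conference on Uncertainty in Artificial
Intelligence}. arXiv:1304.1145.

\item Geiger, D., and Heckerman, D. (1993a). Dependence and relevance: A
probabilistic view. Posted in 2016 as arXiv:1611.02126.

\item Geiger, D., and Heckerman, D. (1993b). Inference algorithms for
similarity networks. {\em Ninth Conference on Uncertainty in Artificial
Intelligence}. arXiv:1303.1493.

\item Jiang, Z., Ding, P., and Geng, Z. (2015). Qualitative evaluation of
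associations by the transitivity of the association signs. {\em Statistica
Sinica}, 25. arXiv:1405.4258.

\item Karlin, S. (1968). {\em Total Positivity}, Volume I. Stanford
University Press.

\item Karlin, S., and Rinott, Y. (1980). Classes of orderings of measures
and related correlation inequalities. I. Multivariate totally positive
distributions. {\em Journal of Multivariate Analysis}, 10, 467--498.

\item Lauritzen, S., and Wermuth, N. (1989). Graphical models for
associations between variables, some of which are qualitative and some
quantitative. {\em Annals of Statistics}, 17, 31--57.

\item Lauzier, J.-G., Lin, L., and Wang, R. (2023). Pairwise
counter-monotonicity. arXiv:2302.11701.

\item Pearl, J. (1988). {\em Probabilistic Reasoning in Intelligent
Systems}. Morgan Kaufmann.

\item Wellman, M. (1990). Fundamental concepts of qualitative probabilistic
networks. {\em Artificial Intelligence}, 44, 257--303.
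\end{description}

\end{document}
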